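# Sparse regression with clusters of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression $y=X\beta+u$, with $\beta\in\mathbb R^p$ $s$-sparse, when the columns of $X$ are independent and come from $q$ large clusters, each of which is an arbitrary log-concave distribution. The labels, centers, shapes and column scalings are unknown, and no separation or conditioning is assumed. We give an algorithm that, for Gaussian clusters, recovers all $s$-sparse vectors from $O(s\log p)+\mathrm{poly}(q,\log p)$ noiseless observations. General log-concave clusters cost a further factor $\log^2(2q)$. With noise, the algorithm approximates best subset selection. For clusters of comparable size it solves $e^{O(q\log^2 2q)}s\log 2s$ convex programs. We also show that basis pursuit after any single preconditioning can require $qs$ observations, and that under a standard complexity hypothesis our noisy guarantee cannot be attained in time polynomial in $q$.

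## 1. Introduction

The subject of this paper is the problem
$$\text{estimate }\beta\text{ from }y=X\beta+u, \tag{1}$$
in which $X\in\mathbb R^{n\times p}$ is given, $\beta$ has at most $s$ non-zero entries, and $\|u\|_2\le\eta$. For a standard Gaussian $X$, $\ell_1$ minimization solves (1) for all $\beta$ once $n$ is of order $s\log(p/s)$ [1], and it cannot do so with fewer observations [2]. Strong correlations between columns destroy the restricted isometry property on which this guarantee rests.

Ghorbani and Yılmaz [3] modelled such correlations by drawing the columns independently from $q$ spherical caps. Their clustering removal algorithm (CRA) projects out the centroids, normalizes the columns and applies $\ell_1$ minimization. When the centroids are known, the projected columns are uniform on a sphere, and $O(q+s\log(p/s))$ observations suffice. They ask whether this rigid cluster structure can be relaxed.

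The real restriction is that the clusters are round. If the columns are stock prices, each sector may have its own factors, its own serial correlation and its own periods of high volatility. The clusters are then elongated in many directions, and these directions differ from one cluster to the next. No low-dimensional subspace carries the correlation, and whitening one cluster can flatten another.

We allow each cluster to be any log-concave distribution. Examples are a Gaussian with any mean and any non-singular covariance or, after normalization, the uniform measure on any convex region of the sphere. The only other requirement is that each cluster contains a fraction $\alpha$ of the columns, and at least of order $sn$ of them. Our results are as follows.

- **The shapes do not affect the number of observations** (Theorem 10). Let $k$ be of order $\kappa s\log p+\mathrm{poly}(q,\log p)$, where $\kappa=1$ for Gaussian clusters and $\kappa=\log^2(2q)$ in general. With high probability, for all $\beta$ and $u$, our algorithm returns a vector with $O(k)$ non-zero entries and residual at most $2\eta$. Without noise, $O(k)$ observations give exact recovery. The algorithm solves $e^{O(q\log^2(2/\alpha))}s\log 2s$ convex programs.
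- **One decorrelation is not enough** (Proposition 12). For some Gaussian clusters, every choice of preconditioner and column weights fails unless $n\ge qs$.
- **The running time cannot be polynomial in $q$** (Theorem 13), under a standard complexity hypothesis, if the noisy guarantee is to be kept. It becomes polynomial if $k$ is multiplied by $1/\alpha$ (Corollary 11).

Preconditioning and factor adjustment [4, 5] apply one transformation and need the result to be well conditioned. Limits of preconditioning for designs with independent rows are proved in [6]. For Gaussian rows with $h$ latent factors, Kelner, Koehler, Meka and Rohatgi [7] find a column scaling that works with $O((s^2+h)\log p)$ observations. In our model the number of factors can exceed $n$. Chandrasekaran, Meka and Stavropoulos [8] treat arbitrary designs, but the support must be random and their sample size is polynomial in $s$ and in the inverse accuracy. Isotropic log-concave columns are studied in [9]. Learning the mixture first is also unattractive, since for Gaussian mixtures this has statistical query complexity $n^{\Omega(q)}$ [10]. We know of no earlier guarantee for clusters of different shapes that holds for all supports and is free of condition numbers.

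Our approach never identifies the clusters. We replace the projection in CRA by a contraction that removes $k$ dimensions in the sense of trace, and we let weights on the columns decide where these dimensions are spent. The right weights depend on how the support of $\beta$ is divided among the clusters. We show that if the current weights are unsuitable, then with fair probability the columns correlated with a randomly drawn column are the ones that need more weight. This produces a list of contractions, and for each $\beta$ one of them makes $\ell_1$ minimization succeed.

Section 2 collects the tools, and Section 3 gives the model and the algorithm. The recovery guarantees are proved in Section 4 and the lower bounds in Section 5.

## 2. Notations and Background

The $i$th column of a matrix $A$ is $A_i$, and $\|A\|$ is the operator norm. For a vector $h$ and an index set $S$, $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. We write $\Pi_V$ for the orthogonal projection onto $V$. Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

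### 2.1. Log-concave random vectors

A random vector is *log-concave* if it has a log-concave density on its affine hull. Linear images and independent sums of such vectors are log-concave. We use three known facts.

**Theorem 1.** *Let $Y$ be a log-concave vector in $\mathbb R^n$ with $\Sigma=\mathbb EYY^T\neq0$.*

1. *(Carbery–Wright [11], with Markov's inequality.) For an absolute constant $D$, we have $D^{-1}\le\|Y\|_2^2/\operatorname{tr}\Sigma\le D$ with probability at least $39/40$.*
2. *(Paouris, in the form of [12].) $\mathbb P(\|Y\|_2^2\ge C\operatorname{tr}\Sigma)\le\exp\big(-\sqrt{\operatorname{tr}\Sigma/\|\Sigma\|}\big)$.*
3. *(The slicing theorem of Klartag and Lehec [13].) If the covariance $K$ of $Y$ is non-singular, the density of $Y$ is at most $C^n(\det K)^{-1/2}$.*

It is known that slicing implies small ball estimates [14]. We need the following form.

**Lemma 2.** *If $Y$ is log-concave and $\operatorname{Cov}Y\succeq K\succeq0$ with $K\ne0$, then*
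$$\mathbb P(\|Y\|_2^2\le c\operatorname{tr}K)\le C\exp(-c\operatorname{tr}K/\|K\|).$$

*Proof.* Normalize so that $\operatorname{tr}K=1$. We may assume that $R=1/\|K\|$ is large. Let $\Gamma$ be an independent $m\times n$ standard Gaussian matrix, where $m=\lfloor c'R\rfloor$ and $c'$ is a small constant. Bernstein's inequality and a $1/4$-net of $S^{m-1}$ give $\Gamma K\Gamma^T\succeq I/2$ with probability at least $1-2e^{-cR}$.

For such a $\Gamma$, Theorem 1(3) bounds the density of $\Gamma Y$ by $C^m$. A ball of radius $\sqrt{2mt}$ in $\mathbb R^m$ has volume at most $(Ct)^{m/2}$. Hence, for a small constant $t$,
$$\mathbb P(\|\Gamma Y\|_2^2\le2mt)\le e^{-m}+2e^{-cR}.$$
Given $Y$, Markov's inequality shows that $\|\Gamma Y\|_2^2\le2m\|Y\|_2^2$ with probability at least $1/2$. So $\mathbb P(\|Y\|_2^2\le t)$ is at most twice the bound above. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent copies of a log-concave vector in $\mathbb R^n$ with second moment $\Sigma\succ0$, and let $m\ge C(n+\log(1/\varepsilon))$. With probability at least $1-\varepsilon$, for every matrix $L$ with $n$ columns, at least $0.9m$ indices $i$ satisfy*
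$$C_1^{-1}\operatorname{tr}(L\Sigma L^T)\le\|L\xi_i\|_2^2\le C_1\operatorname{tr}(L\Sigma L^T),\qquad C_1:=D^3. \tag{2}$$

*Proof.* Call $i$ atypical for $v\ne0$ if $\langle v,\xi_i\rangle^2/v^T\Sigma v\notin[D^{-1},D]$. By Theorem 1(1), this has probability at most $1/40$. The corresponding subsets of $\mathbb R^n$ are Boolean combinations of four half-spaces, so they have VC dimension $O(n)$. By the VC theorem, with probability at least $1-\varepsilon$, every $v$ has at most $m/20$ atypical indices.

Fix such a sample and $L\ne0$. Take $v=L^Tg$ with $g$ standard Gaussian. The means of $\langle v,\xi_i\rangle^2$ and $v^T\Sigma v$ are $\|L\xi_i\|_2^2$ and $\operatorname{tr}(L\Sigma L^T)$. By Theorem 1(1), both quantities are within a factor $D$ of their means with probability more than $1/2$. An index that violates (2) is therefore atypical with probability more than $1/2$. Taking expectations shows that there are at most $m/10$ such indices. ∎

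### 2.2. Soft projections

The next construction is a weighted form of the regularized Tyler estimator [15]. It is closely related to the radial isotropic position of Barthe [16] and Forster [17], and the proof follows Barthe's.

**Lemma 4.** *Let $(X_i)_{i\in B}$ be in general position and let $1\le k<n$. Let $\ell$ be a probability vector on $B$ with $0<\ell_i\le1/(2k)$. The convex function*
$$F(t)=\log\det\Big(I+\sum_{i\in B} e^{t_i}X_iX_i^T\Big)-k\sum_{i\in B}\ell_it_i$$
*has a unique minimizer $t$. Put $P=P(\ell):=(I+\sum_i e^{t_i}X_iX_i^T)^{-1/2}$ and $\widetilde X_i:=PX_i/\|PX_i\|_2$. Then*
$$P^2+k\sum_{i\in B}\ell_i\widetilde X_i\widetilde X_i^T=I. \tag{3}$$
*Moreover, $P$ is unchanged when the $X_i$ are multiplied by non-zero scalars.*

*Proof.* By Cauchy–Binet, the determinant is a sum over the sets $S\subset B$ with $|S|\le n$ of positive multiples of $\exp(\sum_{i\in S}t_i)$. The indicator vectors of these sets have convex hull $\{v\in[0,1]^B:\sum v_i\le n\}$, and $k\ell$ lies in its interior. So $F$ is strictly convex and coercive. At the minimizer, $e^{t_i}\|PX_i\|_2^2=k\ell_i$. Substituting this into $P(I+\sum e^{t_i}X_iX_i^T)P=I$ gives (3). Rescaling $X_i$ only translates $t_i$. ∎

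By (3), $0\prec P\preceq I$ and $\operatorname{tr}(I-P^2)=k$. We call such a matrix a *soft projection of order $k$*. For comparison, the projection used by CRA has $\operatorname{tr}(I-P^2)=q$.

The next lemma turns a small weighted $\ell_1$ norm into sparsity, by a vertex argument in the style of Beck and Fiala [18].

**Lemma 5.** *Let $P$ be a soft projection of order $k\ge1$. Put $w_i=\|PX_i\|_2$ and $W=\operatorname{diag}(w_i)$. Given $z\in\mathbb R^p$, one can compute in polynomial time a vector $z'$ with at most $24k$ non-zero entries and*
$$\|X(z-z')\|_2\le20\|Wz\|_1/\sqrt k.$$

*Proof.* Let $V$ be spanned by the eigenvectors of $P^2$ with eigenvalue below $1/2$. Then $\dim V\le2k$ and $\|\Pi_{V^\perp}X_i\|_2\le\sqrt2w_i$.

Put $b=\|Wz\|_1$ and suppose that $z$ has $N>24k$ non-zero entries. Let $J$ index the $\lceil N/2\rceil$ of them for which $w_i|z_i|$ is smallest, so that $w_i|z_i|\le2b/N$ on $J$. The matrix $E$ with columns $z_i\Pi_{V^\perp}X_i$, $i\in J$, has squared Frobenius norm at most $4b^2/N$.

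Consider the vectors $e\in[-1,1]^J$ that are orthogonal to the first $\lfloor N/8\rfloor$ right singular vectors of $E$ and satisfy
$$\sum_{i\in J} e_iz_i\Pi_VX_i=0,\qquad\sum_{i\in J} e_iw_i|z_i|=0.$$
These are at most $N/8+2k+1\le N/4$ equations. So a vertex $e$ of this polytope has at least $N/4$ entries equal to $\pm1$. After a change of sign, at least $N/8$ entries equal $-1$.

Replace $z_i$ by $(1+e_i)z_i$ for $i\in J$. This preserves $b$ and leaves at most $7N/8$ non-zero entries. It changes $Xz$ by $Ee$, and
$$\|Ee\|_2^2\le\frac{4b^2/N}{N/8}\cdot N=\frac{32b^2}{N}.$$
Repeat until $N\le24k$. The total change is at most $\sqrt{32/(24k)}\,b/(1-\sqrt{7/8})\le20b/\sqrt k$. ∎

## 3. Assumptions and the Algorithm

Fix a failure probability $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$.

**Assumption 1.** $X_i=r_i\xi_i$, where $\xi_1,\dots,\xi_p$ are independent random vectors. The scalars $r_i\ne0$ are arbitrary and may depend on these vectors.

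**Assumption 2.** There is a partition $G_1,\dots,G_q$ of $[p]$ such that the $\xi_i$ with $i\in G_j$ have a common log-concave density on $\mathbb R^n$. Their second moment matrix is denoted by $\Sigma_j$.

**Assumption 3.** $|G_j|\ge\alpha p\ge C_0s(n+\log(p/\delta))$ for every $j$.

The columns are then in general position almost surely. If $\xi_i$ is uniform on the convex hull of the origin and a cap contained in a hemisphere, then $\xi_i/\|\xi_i\|_2$ is uniform on that cap. Thus Assumptions 1 and 2 include the caps of [3] that are no larger than a hemisphere.

The algorithm receives $X,y,\eta,s,q,\alpha,\delta$ and an integer $k$. Put
$$T=\lfloor10q\log(4/\alpha)\rfloor+1,\qquad M=\big\lceil(5/\alpha)^T\log(4^{q+1}(s+1)/\delta)\big\rceil.$$

---

**Algorithm 1: Soft Removal Algorithm (SRA)**

**Step 1:** Assign each index in $[p]$ to one of $s+1$ batches, independently and uniformly.

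**Step 2:** For each batch $B$ with $|B|\ge2k$, make $M$ independent runs. A run starts with $\ell$ uniform on $B$ and repeats the following $T$ times.

- Compute $P=P(\ell)$ as in Lemma 4, and add $(B,P)$ to a list.
- Draw $a\in B$ uniformly, and set $f_i=\min\{1,\ k\langle\widetilde X_i,\widetilde X_a\rangle^2/(10q)\}$ for $i\in B$.
- Replace $\ell_i$ by $\min\{1/(2k),\ \lambda\ell_i(1+f_i)\}$, with $\lambda>0$ chosen to make the sum equal to $1$.

**Step 3:** For each $(B,P)$ on the list, put $w_i=\|PX_i\|_2$ and solve
$$\min_z\sum_iw_i|z_i|\quad\text{subject to}\quad\|Xz-y\|_2\le\eta,\quad z_B=0. \tag{4}$$
If (4) is feasible, keep the $s$ entries of the solution with largest $w_i|z_i|$, apply Lemma 5 to the remaining part, and add the two parts to form a candidate.

**Step 4:** Return a candidate $\hat\beta$ with the smallest residual $\|X\hat\beta-y\|_2$.

---

Steps 1 and 2 do not use $y$. The list has length at most
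$$(s+1)MT\le e^{Cq\log^2(2/\alpha)}\,s\log(s/\delta).$$
Each entry requires two convex programs of polynomial size and polynomial additional work. Throughout, we regard convex programs as solved exactly.

The batches provide independence. Every support misses some batch, and a matrix computed from that batch is independent of the columns used in (4).

## 4. Theoretical Recovery Guarantees for SRA

The analysis depends on how many non-zero entries fall in each cluster, as in the theory of sparsity in levels [19].

**Definition 6.** An *allocation* is a probability vector $\pi$ on $[q]$ whose entries are positive integer multiples of $1/(2q)$. For $P\succ0$ put
$$Q_j=\frac{P\Sigma_jP}{\operatorname{tr}(P\Sigma_jP)},\qquad\bar Q=\sum_j\pi_jQ_j.$$
We say that $P$ is *$\pi$-balanced* if $\operatorname{tr}(Q_j\bar Q)\le C_2/k$ for all $j$, where $C_2:=5C_1^4$.

There are at most $4^q$ allocations. The number $\operatorname{tr}(Q_jQ_l)$ is the mean squared inner product of independent transformed columns from clusters $j$ and $l$, each scaled to have unit mean squared norm. So balance is a condition on average correlations only.

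We first show that Step 2 finds balanced matrices. The potential argument is the usual one for multiplicative updates with a projection [20]. Reweighting by squared linear forms also appears in [21].

**Theorem 7.** *Let $B$ be a batch such that $m_j:=|B\cap G_j|\ge\max\{\alpha|B|/4,\,2k\}$ for every $j$. Suppose that the conclusion of Lemma 3 holds for each sample $(\xi_i)_{i\in B\cap G_j}$. Then, for every allocation $\pi$, one run of Step 2 lists a $\pi$-balanced matrix with probability at least $(\alpha/5)^T$.*

*Proof.* Put $\ell_i^*=\pi_j/m_j$ for $i\in B\cap G_j$, and let $\Phi(\ell)=\sum_i\ell_i^*\log(\ell_i^*/\ell_i)$. Then $\Phi\ge0$, and initially $\Phi\le\log(4/\alpha)$.

Suppose that the current $P$ is not balanced, say $\operatorname{tr}(Q_j\bar Q)>C_2/k$. Apply (2) with $L=\bar Q^{1/2}P$ and with $L=P$. At least $0.8m_j\ge\alpha|B|/5$ indices $a\in B\cap G_j$ satisfy
$$\widetilde X_a^T\bar Q\widetilde X_a\ge C_1^{-2}\operatorname{tr}(Q_j\bar Q)>5C_1^2/k. \tag{5}$$
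Call these indices useful. We claim that drawing a useful $a$ lowers $\Phi$ by at least $1/(10q)$.

For any unit vector $x$ and any cluster $l$, apply (2) with $L=x^TP$ and with $L=P$. This gives
$$\langle x,\widetilde X_i\rangle^2\ge C_1^{-2}x^TQ_lx\quad\text{for at least }0.8m_l\text{ indices }i\in B\cap G_l. \tag{6}$$
Take $x=\widetilde X_a$ and put $b_l=k\,x^TQ_lx/(10qC_1^2)$. Then $\sum_i\ell_i^*f_i\ge0.8\sum_l\pi_l\min\{1,b_l\}$. If some $b_l\ge1$, the last sum is at least $\pi_l\ge1/(2q)$. Otherwise it equals $\sum_l\pi_lb_l$, which exceeds $1/(2q)$ by (5). On the other hand, (3) gives $k\sum_i\ell_i\langle x,\widetilde X_i\rangle^2\le1$. Therefore
$$\sum_i\ell_i^*f_i\ge\frac{4}{10q},\qquad\sum_i\ell_if_i\le\frac1{10q}.$$
Let $\ell'$ be the probability vector proportional to $\ell_i(1+f_i)$. Since $t/2\le\log(1+t)\le t$ on $[0,1]$,
$$\Phi(\ell')=\Phi(\ell)-\sum_i\ell_i^*\log(1+f_i)+\log\Big(1+\sum_i\ell_if_i\Big)\le\Phi(\ell)-\frac1{10q}.$$

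Let $\ell''$ be the capped vector that the algorithm uses. Then $\log(\ell_i''/\ell_i')=\tau-\tau_i$ for a constant $\tau$ and numbers $\tau_i\ge0$. Moreover, $\tau_i=0$ unless $\ell_i''=1/(2k)\ge\ell_i^*$. Hence
$$\Phi(\ell')-\Phi(\ell'')=\sum_i\ell_i^*(\tau-\tau_i)\ge\sum_i\ell_i''\log(\ell_i''/\ell_i')\ge0,$$
which proves the claim.

Call an iteration successful if a balanced matrix has been listed by then or if its index $a$ is useful. Given the past, this has probability at least $\alpha/5$. If all $T$ iterations were successful and no balanced matrix were listed, then $\Phi$ would fall by $T/(10q)>\log(4/\alpha)$, which is impossible. ∎

Next we show that balance implies a null space property. In the Gaussian case we use the following comparison theorem. Its application to several independent matrices at once is as in [22].

**Theorem 8** (Gordon [23]). *Let $\mathcal X_{h,x}$ and $\mathcal Y_{h,x}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X_{h,x}\mathcal X_{h',x'}\ge\mathbb E\mathcal Y_{h,x}\mathcal Y_{h',x'}$, with equality whenever $h=h'$. Then, for every continuous $\psi$,*
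$$\mathbb P\big(\forall h\ \exists x:\mathcal X_{h,x}\ge\psi(h)\big)\ge\mathbb P\big(\forall h\ \exists x:\mathcal Y_{h,x}\ge\psi(h)\big).$$

From now on, $\kappa=1$ if all clusters are Gaussian, and $\kappa=\log^2(2q)$ otherwise. We write $h^j$ for the restriction of $h$ to $G_j$.

**Theorem 9.** *Let $A$ have at most $p$ independent log-concave columns, divided into $q\le p$ groups $G_j$. Suppose that the columns in $G_j$ are identically distributed, with second moment $Q_j$ of trace one. Let $\pi$ be an allocation, let $\varepsilon\in(0,1/2)$, and suppose that*
$$\operatorname{tr}(Q_j\bar Q)\le1/d\ \text{ for all }j,\qquad d\ge Cq\log^4(p/\varepsilon).$$
*Then, with probability at least $1-\varepsilon$, we have $c\le\|A_i\|_2\le C$ for all $i$, and*
$$\sum_j\sqrt{\pi_j}\,\|h^j\|_2\le C\|Ah\|_2+C\sqrt{\frac{\kappa\log p}{d}}\,\|h\|_1\quad\text{for all }h. \tag{7}$$

*Proof.* Since $\pi_j\|Q_j\|^2\le\operatorname{tr}(Q_j\bar Q)$, we have $\|Q_j\|\le\sqrt{2q/d}\le1/4$. Let $\Pi$ project onto the span of the eigenvectors of $\bar Q$ with eigenvalue at most $4/d$. Then $I-\Pi\preceq d\bar Q/4$, so $\operatorname{tr}((I-\Pi)Q_j)\le1/4$.

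Let $\mu_j$ and $K_j$ be the mean and covariance of $\Pi A_i$ for $i\in G_j$. We have $\Pi Q_j\Pi=K_j+\mu_j\mu_j^T$ and $\|\mu_j\|_2^2\le\|Q_j\|\le1/4$. Therefore
$$\tfrac12\le\operatorname{tr}K_j\le1,\qquad\sum_j\pi_jK_j\preceq\frac4dI,\qquad\|K_j\|\le\|\Pi Q_j\Pi\|\le\frac{8q}d. \tag{8}$$
By Lemma 2 and Theorem 1(2), the bounds on the column norms fail with probability at most
$$p\big(Ce^{-cd/q}+e^{-(d/2q)^{1/4}}\big)\le\varepsilon/2.$$

*The log-concave case.* We combine Lemma 2 with Maurey's random rounding, as in [24], using a different rounding scale for each set of clusters.

For a non-empty $J\subset[q]$ put $\theta=\sum_{j\in J}\pi_j$ and $m=c_1d\theta/\log p$, where $c_1$ is a small constant. For an integer vector $v$, let $\lambda(J,v)$ be the largest $\lambda\ge0$ such that
$$\sum_{j\in J}\min\{\|v^j\|_2^2,\lambda^2\pi_j\}\ge\lambda^2\theta/8. \tag{9}$$
Suppose that $\lambda=\lambda(J,v)>0$. The vector $\Pi Av$ is log-concave, and its covariance dominates
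$$K=\sum_{j\in J}\min\{\|v^j\|_2^2,\lambda^2\pi_j\}K_j.$$
By (8) and (9), $\operatorname{tr}K\ge\lambda^2\theta/16$ and $\|K\|\le4\lambda^2/d$. So Lemma 2 shows that
$$\|Av\|_2\ge c\,\lambda(J,v)\sqrt\theta \tag{10}$$
except with probability $Ce^{-cd\theta}$.

There are at most $(2p+1)^{3m}\le e^{9c_1d\theta}$ integer vectors with $\|v\|_1\le3m$. Also $\theta\ge|J|/(2q)$. So for small $c_1$, (10) holds for all $J$ and all such $v$, except with probability
$$C\sum_{J\neq\emptyset}e^{-cd|J|/q}\le\varepsilon/2.$$
Assume this event and the bounds on the column norms.

Let $h\ne0$, put $t_j=\|h^j\|_2/\sqrt{\pi_j}$, and let $t=\min_{j\in J}t_j$. We claim that
$$t\sqrt\theta\le C\big(\|Ah\|_2+\|h\|_1/\sqrt m\big). \tag{11}$$
By homogeneity we may take $\|h\|_1=m$. We may also assume that $t^2\theta>2m$, since otherwise (11) is immediate.

Round the entries of $h$ to adjacent integers, independently and without bias, and call the result $v$. Then $\mathbb E\|v\|_1=m$. Since $\operatorname{Var}v_i\le|h_i|$, we also have $\mathbb E\|A(v-h)\|_2^2\le Cm$. By Markov's inequality, some outcome satisfies both $\|v\|_1\le3m$ and $\|A(v-h)\|_2^2\le3Cm$.

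Every outcome satisfies $v_i^2\ge(h_i^2-|h_i|)/4$, because $|v_i|\ge|h_i|/2$ when $|h_i|\ge1$. Hence
$$\sum_{j\in J}\min\{\|v^j\|_2^2,t^2\pi_j\}\ge(t^2\theta-m)/4\ge t^2\theta/8.$$
Thus $t\le\lambda(J,v)$, and (11) follows from (10).

Now order the clusters so that $t_1\ge\dots\ge t_q$, and put $\theta_j=\pi_1+\dots+\pi_j$. Applying (11) with $J=[j]$ gives
$$t_j\le\frac{C\|Ah\|_2}{\sqrt{\theta_j}}+\frac C{\theta_j}\sqrt{\frac{\log p}d}\,\|h\|_1.$$
Multiply by $\pi_j$ and sum. Since $\sum_j\pi_j/\sqrt{\theta_j}\le2$ and $\sum_j\pi_j/\theta_j\le1+\log(2q)$, we obtain (7).

*The Gaussian case.* The block of $\Pi A$ indexed by $G_j$ has the law of $\mu_j\mathbf 1^T+K_j^{1/2}\Gamma_j$, where the $\Gamma_j$ are independent standard Gaussian matrices. Let $h$ range over the unit sphere and $x$ over
$$U=\{x:\ \|x\|_2\le2,\ \ x^T\Pi Q_j\Pi x\le16/d\ \text{ for all }j\}.$$
Write $x_j=K_j^{1/2}x$. On $U$, both $\|x_j\|_2$ and $|\langle x,\mu_j\rangle|$ are at most $4/\sqrt d$.

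With independent standard Gaussian scalars $\gamma_j$ and vectors $g_j,\zeta_j$, define
$$\mathcal X_{h,x}=\sum_j\Big(\langle x_j,\Gamma_jh^j\rangle+\gamma_j\|x_j\|_2\|h^j\|_2\Big),\qquad
\mathcal Y_{h,x}=\sum_j\Big(\|h^j\|_2\langle g_j,x_j\rangle+\|x_j\|_2\langle\zeta_j,h^j\rangle\Big).$$
The covariance of $\mathcal X$ minus that of $\mathcal Y$ equals
$$\sum_j\big(\|x_j\|_2\|x_j'\|_2-\langle x_j,x_j'\rangle\big)\big(\|h^j\|_2\|h'^j\|_2-\langle h^j,h'^j\rangle\big),$$
so Theorem 8 applies.

In $\mathcal Y$ we use the same test vector for every $h$, namely $x^*=\sum_l\sqrt{\pi_l}K_l^{1/2}g_l$. By (8), its covariance has trace at most $1$ and norm at most $4/d$. Gaussian concentration gives each of the following except with probability $Cqe^{-cd/q}$.

- $x^*\in U$. Indeed, $\|x^*\|_2$ has mean at most $1$ and squared Lipschitz constant at most $4/d$. The norm $\|(\Pi Q_j\Pi)^{1/2}x^*\|_2$ has mean at most $2/\sqrt d$ and squared Lipschitz constant at most $32q/d^2$.
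- $\langle g_j,x_j^*\rangle\ge\sqrt{\pi_j}/8$ for all $j$. Indeed, $b_j=\|K_j^{1/2}g_j\|_2$ is at least $1/2$ with the stated probability, and the term $l=j$ contributes $\sqrt{\pi_j}b_j^2$. Given $g_j$, the other terms sum to a centered Gaussian of variance at most $4b_j^2/d$. With the stated probability this sum exceeds $-\sqrt{\pi_j}b_j/4$.
- Each $\zeta_j$ is within Euclidean distance $\sqrt{d\pi_j}/128$ of the cube $\{\|\zeta\|_\infty\le\sqrt{2\log p}\}$. Indeed, this distance is $1$-Lipschitz and has second moment at most $1$.

On these events, for all $h$,
$$\mathcal Y_{h,x^*}\ge\psi(h):=\frac3{32}\sum_j\sqrt{\pi_j}\|h^j\|_2-4\sqrt{\frac{2\log p}d}\,\|h\|_1.$$
By Theorem 8, except with probability $Cqe^{-cd/q}\le\varepsilon/2$, every $h$ has an $x\in U$ with $\mathcal X_{h,x}\ge\psi(h)$, and in addition $|\gamma_j|\le\sqrt{d\pi_j}/128$ for all $j$. For that $x$,
$$2\|Ah\|_2\ge\langle x,\Pi Ah\rangle\ge\psi(h)-\frac1{32}\sum_j\sqrt{\pi_j}\|h^j\|_2-\frac4{\sqrt d}\|h\|_1.$$
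This is (7) with $\kappa=1$. ∎

Together, Theorems 7 and 9 give the main result.

**Theorem 10.** *Suppose that Assumptions 1–3 hold, and let $k$ be an integer with*
$$C_0\Big(\kappa s\log p+q\big(q+\log(p/\delta)\big)^4\Big)\le k\le n/26. \tag{12}$$
*With probability at least $1-\delta$ over $X$ and Steps 1–2, the following hold simultaneously for all $s$-sparse $\beta$, all $\eta\ge0$ and all $u$ with $\|u\|_2\le\eta$.*

1. *The output $\hat\beta$ of SRA has at most $25k$ non-zero entries, and $\|X\hat\beta-y\|_2\le2\eta$.*
2. *$\|\hat\beta-\beta\|_2\le3\eta/\sigma$, where $\sigma>0$ is the least singular value among the $n\times26k$ submatrices of $X$.*
3. *If $\eta=0$, then $\hat\beta=\beta$.*

*Proof.* The list does not depend on the $r_i$, and (4) is invariant under the corresponding rescaling of $z$. So in analyzing (4) we may take $r_i=1$. We use four events, each of which fails with probability at most $\delta/4$.

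First, by Chernoff's bound and Assumption 3, every batch satisfies $|B|\le2p/(s+1)$ and $|B\cap G_j|\ge\alpha p/(2s+2)$ for all $j$. Second, the conclusion of Lemma 3 holds on every $B\cap G_j$. On these two events, all batches meet the hypotheses of Theorem 7.

Third, for every batch $B$ and every allocation $\pi$, the list contains a pair $(B,P)$ with $P$ $\pi$-balanced. This fails with probability at most $(s+1)4^q\exp(-M(\alpha/5)^T)\le\delta/4$. Let $P_{B,\pi}$ be the first such matrix.

Fourth, condition on the batches, on $(\xi_i)_{i\in B}$ and on the runs made for $B$. This determines $P=P_{B,\pi}$, if it exists, and leaves the law of the other columns unchanged. Apply Theorem 9 to
$$A_i=P\xi_i/\sqrt{\operatorname{tr}(P\Sigma_jP)},\qquad i\in G_j\setminus B,$$
with $d=k/C_2$ and $\varepsilon=\delta/(4^{q+1}(s+1))$. Condition (12) gives the required lower bound on $d$. The fourth event is that the conclusion holds for all pairs $(B,\pi)$.

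Now let $\beta$ have support $S$, and put $s_j=|S\cap G_j|$. Choose a batch $B$ disjoint from $S$. The integers $\lfloor qs_j/s\rfloor+1$ sum to at most $2q$, so some allocation satisfies $s_j\le2s\pi_j$ for all $j$. Take $P=P_{B,\pi}$ and $W=\operatorname{diag}(\|PX_i\|_2)$.

For $h$ vanishing on $B$, put $\bar h_i=h_i\sqrt{\operatorname{tr}(P\Sigma_jP)}$ for $i\in G_j\setminus B$. Then $\|A\bar h\|_2=\|PXh\|_2\le\|Xh\|_2$ and $w_i|h_i|=\|A_i\|_2|\bar h_i|$. By Cauchy–Schwarz, (7) and (12),
$$\|Wh_S\|_1\le C\sqrt{2s}\sum_j\sqrt{\pi_j}\|\bar h^j\|_2\le C_3\sqrt s\,\|Xh\|_2+\tfrac14\|Wh\|_1. \tag{13}$$

The vector $\beta$ is feasible for (4). Let $z$ be a minimizer and put $h=z-\beta$. Then $\|Xh\|_2\le2\eta$, and minimality gives $\|Wh\|_1\le2\|Wh_S\|_1$. So (13) yields $\|Wh\|_1\le8C_3\sqrt s\,\eta$.

The part of $z$ passed to Lemma 5 has weighted norm at most $\|Wz_{S^c}\|_1\le\|Wh\|_1$. The resulting candidate therefore has residual at most
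$$\eta+160C_3\sqrt{s/k}\,\eta\le2\eta.$$
Every candidate has at most $s+24k\le25k$ non-zero entries, so Step 4 gives (1).

Finally, $\hat\beta-\beta$ has at most $26k\le n$ non-zero entries, and $\|X(\hat\beta-\beta)\|_2\le3\eta$. General position gives $\sigma>0$. This proves (2) and (3). ∎

With more observations, the search in Step 2 can be omitted.

**Corollary 11.** *Theorem 10 remains true with $T=M=1$, so that only $2(s+1)$ convex programs are solved, if (12) is replaced by*
$$C_0\alpha^{-1}\big(\kappa s\log p+\log^4(p/\delta)\big)\le k\le n/26.$$

*Proof.* Assume the first two events above, and take $\ell$ and $\pi$ uniform. By (3) and (6), every unit vector $x$ satisfies
$$\frac1k\ge\frac1{|B|}\sum_{i\in B}\langle x,\widetilde X_i\rangle^2\ge\frac{\alpha q}{5C_1^2}\,x^T\bar Qx.$$
So Theorem 9 applies with $d=\alpha qk/(5C_1^2)$ and $\varepsilon=\delta/(4s+4)$. Since $s_j\le qs\pi_j$ for every support, (13) holds with $\sqrt{qs}$ in place of $\sqrt s$. The error from Lemma 5 is at most $C\sqrt{qs/k}\,\eta$, which is at most $\eta$ because $q\le1/\alpha$. ∎

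**Remark 1.** Part (1) of Theorem 10 applies to every $y\in\mathbb R^n$, with $\eta$ any upper bound on the residual of the best subset of $s$ columns. Parts (1) and (3) do not involve the means or covariances of the clusters. Exhaustive search satisfies the analogue of (2) with submatrices of $2s$ columns.

**Remark 2.** The analysis in [3] takes the clusters as known. If the $q$ laws are known here, Assumption 3 can be dropped. One simulates a single batch with $C(n+\log(q/\delta))$ draws from each law, runs Step 2 on it with $\alpha=1/q$, and uses all columns of $X$ in (4). The proof is the same.

## 5. Lower Bounds

### 5.1. A single preconditioner

CRA transforms and rescales the design once, without reference to $y$. The next result applies to every method that does this and then runs basis pursuit.

**Proposition 12.** *Write $\mathbb R^n$ as an orthogonal sum of subspaces $V_1,\dots,V_q$ of dimension $d=n/q$. Let $|G_j|\ge2d+1$, and put $X_i=\Pi_{V_j}g_i+\varepsilon g_i$ for $i\in G_j$, with independent standard Gaussian $g_i$. Almost surely, the following holds for all sufficiently small $\varepsilon>0$. For every matrix $P$ and all weights $w_i\ge0$, some $(d+1)$-sparse $\beta$ is not the unique minimizer of $\sum_iw_i|z_i|$ subject to $PXz=PX\beta$.*

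*Proof.* Sort each cluster by weight. Choose a cluster whose $(d+1)$th largest weight $\tau$ is maximal, and let $S$ consist of its $d+1$ heaviest indices. Let $R$ consist of the $d$ lightest indices of every cluster. Then $R\cap S=\emptyset$, and the weights are at least $\tau$ on $S$ and at most $\tau$ on $R$.

At $\varepsilon=0$, the columns in $S$ are linearly dependent and those in $R$ form a basis. Hence there is a $\beta$ supported on $S$ with $\|\beta\|_1=1$ and $\|X\beta\|_2=O(\varepsilon)$. There is then a $z$ supported on $R$ with $Xz=X\beta$ and $\|z\|_1=O(\varepsilon)$. These bounds are uniform over the finitely many pairs $(S,R)$. For small $\varepsilon$ we get $\sum w_i|z_i|\le\tau\le\sum w_i|\beta_i|$, although $z\ne\beta$. ∎

On this design, such methods stop at $s=n/q$. Under Assumption 3, SRA reaches $s=cn/\log p$ once $n\ge Cq(q+\log(p/\delta))^4$.

### 5.2. The dependence on $q$

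We use a consequence of the theorem of Foster, Karloff and Thaler [25]. Suppose that $\mathrm{NP}\not\subset\mathrm{BPTIME}(N^{\mathrm{polylog}N})$. Then no randomized polynomial-time algorithm, given a $0/1$ system $Hx=e$ in $q$ unknowns that has an $s_0$-sparse real solution, finds a solution with $s_0\,\mathrm{polylog}(q)$ non-zero entries.

**Theorem 13.** *Assume this hypothesis, fix an integer $b\ge1$, and put $k=s\log^bp+(q\log p)^b$. Consider Gaussian clusters of equal size that satisfy Assumptions 1–3, with $n\ge26k$. No randomized algorithm running in time polynomial in $n$, $p$ and the bit length of its parameters returns, with probability at least $3/4$ and for all instances of (1), a $k$-sparse vector with residual at most $2\eta$. This remains true if the labels and covariances are given.*

*Proof.* Take a system $Hx=e$ as above, with $q$ large. Delete redundant equations, leaving $n_0\le q$ of them. Put $m=2q^b$, $s=ms_0$, $n=q^{b+3}$ and $p=q^{2b+6}$. Then the size conditions hold, $k\le2s\log^bp$, and $n-n_0m\ge k$.

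Draw independent standard Gaussian vectors $g_0,g_i\in\mathbb R^m$ and $g_i'\in\mathbb R^n$. For $i\in G_j$ set
$$X_i^0=(H_j\otimes g_i,\,0),\qquad X_i=X_i^0+\varepsilon g_i',\qquad y=(e\otimes g_0,\,0).$$
Below, $\Omega$ denotes bounds of the form $2^{\mathrm{poly}(q)}$ that do not depend on $\varepsilon$.

Each minor of the matrices $[X^0\,|\,y]$, $[g_0|\cdots|g_p]$ and $[g_1'|\cdots|g_p']$ is a multilinear polynomial in Gaussians with integer coefficients. If such a polynomial $\phi$ is non-zero of degree $r$, then $\mathbb P(|\phi|\le t)\le Crt^{1/r}$ by [11]. So with probability $0.99$, all entries are at most $\Omega$ in absolute value, and all minors that do not vanish identically are at least $1/\Omega$. Assume this event.

In each cluster, $g_0$ is a combination of $m$ of the vectors $g_i$. By Cramer's rule, the sparse solution of $Hx=e$ therefore gives an $s$-sparse $\beta$ with $X^0\beta=y$ and $\|\beta\|_1\le\Omega$. This is an instance of (1) with $\eta=\varepsilon\Omega$.

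Suppose that the algorithm returns a $k$-sparse $\hat\beta$ with residual at most $2\eta$, and let $S$ be its support. The last $n-n_0m$ coordinates of the residual force $\|\hat\beta\|_2\le\Omega$. Hence $\|X^0\hat\beta-y\|_2\le\varepsilon\Omega$. The squared distance from $y$ to a span of columns of $X^0$ is a ratio of Gram determinants, so it is either zero or at least $1/\Omega$. For a sufficiently small $\varepsilon=2^{-\mathrm{poly}(q)}$ we conclude that
$$y\in\operatorname{span}\{X_i^0:i\in S\}. \tag{14}$$

Put $d_j=|S\cap G_j|$, and let $H_J$ be the submatrix of $H$ with columns in $J$. In polynomial time, find a set $J$ that minimizes the submodular function
$$\tfrac m2\operatorname{rank}(H_J)-\sum_{j\in J}d_j.$$
Comparison with the empty set gives $\operatorname{rank}(H_J)\le2k/m\le4s_0\log^bp$. It remains to show that $e$ lies in the range of $H_J$, since elimination then produces a solution with $s_0\,\mathrm{polylog}(q)$ non-zero entries.

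Suppose that it does not, and use a bar to denote the quotient by this range. Consider the family made of $\bar e\ne0$ and $d_j$ copies of $\bar H_j$ for each $j\notin J$. By the minimality of $J$, the family contains no zero vector, and a subfamily of rank $r\ge1$ has at most $mr/2+1\le mr$ members. By the Rado–Horn theorem [26], it splits into $m$ linearly independent subfamilies.

Give the members of the $l$th subfamily the $l$th basis vector of $\mathbb R^m$ as their $g_i$ or $g_0$. With this choice, $\bar e\otimes g_0$ and the vectors $\bar H_j\otimes g_i$, for $j\notin J$ and $i\in S\cap G_j$, are linearly independent. They are therefore independent for almost every choice of the $g$'s, simultaneously for the finitely many possible pairs $(S,J)$. This contradicts (14). ∎

## 6. Conclusions and Future Work

Roundness, separation and knowledge of the clusters are all unnecessary for sparse recovery with clustered predictors. For a fixed number of large log-concave clusters of comparable size, SRA solves polynomially many convex programs. Up to an additive polylogarithmic term, it uses the same order of observations as basis pursuit on an uncorrelated Gaussian design. Arbitrary shapes mainly cost computation, and Theorem 13 shows that some superpolynomial cost in $q$ is unavoidable for the noisy guarantee.

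Several questions remain open. The factor $s$ in Assumption 3 comes only from the use of $s+1$ batches, and $O(n)$ columns per cluster may be enough. We have not optimized the additive term in (12), and we do not know whether the factor $\log^2(2q)$ is needed for non-Gaussian clusters. The proof of Theorem 13 uses a positive noise level, so it does not settle the complexity of exactly noiseless recovery. Finally, we have not tested SRA numerically, and it would be useful to know how short a list suffices on financial data.
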